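# Optimality of Orthogonal Transfer for Hierarchical Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classifiers that route an instance down a category tree by linear decisions. Orthogonal transfer is the heuristic that the normal vector at each node should be orthogonal to those at its ancestors. We prove that orthogonality is forced by optimality when the features are chosen together with the classifier and observed in Gaussian noise. For balanced trees of any height and any branching, we determine the largest accuracy attainable with features of bounded norm. It is attained only by regular simplices that are mutually orthogonal along every path. The case of height one is the recently settled weak simplex conjecture. For arbitrary trees, with a quadratic penalty on the features, we show that every non-orthogonal design is dominated by an orthogonal one on all classes simultaneously.

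## 1. Introduction

Large label sets, such as those of text and image collections, usually come with a taxonomy. A standard way to use it is to classify from the top down, choosing one child at each node until a leaf is reached (Koller & Sahami, 1997; Dumais & Chen, 2000). This makes prediction fast. It also raises a basic question: how should the classifiers along a path be related if the goal is accuracy?

One answer is that they should be similar (Cai & Hofmann, 2004; Dekel et al., 2004). Zhou, Xiao & Wu (2011) argued for the opposite. Their method, orthogonal transfer, penalizes the inner products between the normal vector at a node and those at its ancestors. They supported it with experiments and left its theoretical analysis open. Hierarchical orthogonality has since been observed in language models (Park et al., 2025) and imposed on concept embeddings (Nguyen et al., 2026).

In this paper, we derive orthogonality from accuracy alone. With fixed features the data dictate the best hyperplanes, so we let the features be optimized as well, subject to a norm bound and Gaussian noise. Even without a hierarchy this is a hard extremal problem. It is the weak simplex conjecture, which goes back to Shannon and was proved by Mulgund (2026a).

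We solve the problem for every balanced tree and find all the optimizers. For example, on a binary tree of height $h$ with squared feature norms at most $E$, the best accuracy in any dimension is exactly $\Phi(\sqrt{E/h})^h$, where $\Phi$ is the standard normal distribution function. Every optimal classifier is orthogonal along every path. We also prove that orthogonal designs dominate all others on arbitrary trees.

The proof has two parts. The first shows that a node cannot gain from directions that its ancestors have used. This reduces the tree to a single node, whose children may now have unequal norms. The second part solves that problem by a new two-point symmetrization.

## 2. Problem Setting

Consider a finite tree with root $0$ and leaf set $\mathcal L$, in which every internal node has at least two children. Following Zhou et al. (2011), we write $\mathcal C(i)$, $\mathcal S(i)$ and $\mathcal A(i)$ for the children, siblings and ancestors of $i$. The set $\mathcal A(i)$ contains neither $0$ nor $i$, and $\mathcal A^+(i)=\mathcal A(i)\cup\{i\}$.

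Each node $j\ne0$ carries a vector $w_j\in\mathbb R^n$ and an offset $b_j$. The classifier $f(x)$ starts at $i=0$ and repeats

$$i:=\operatorname*{argmax}_{j\in\mathcal C(i)}\ (w_j^Tx+b_j) \tag{1}$$

until it reaches a leaf. Ties go to the smallest index.

An instance of class $y\in\mathcal L$ is $\mu_y+Z$, where $Z\sim N(0,I_n)$. A *design* is a choice of the means $\mu_y$ and of the classifier. Its accuracy on class $y$ is

$$a_y=\mathbb P\{f(\mu_y+Z)=y\}.$$

We call a design *orthogonal* if there are vectors $u_j$, $j\neq0$, such that:

- $u_j^Tu_k=0$ whenever $k$ is an ancestor of $j$ or a sibling of an ancestor of $j$;
- $\mu_y=\sum_{j\in\mathcal A^+(y)}u_j$ for every leaf $y$;
- $f$ agrees almost everywhere with a classifier (1) in which $w_j=u_j$.

In an orthogonal design, the decisions along a path see independent components of the noise. Hence $a_y$ is the product of the local success probabilities on the path to $y$.

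We write $\varphi$ for the standard normal density and $\zeta,\zeta'$ for independent standard normal scalars. Finally, let

$$n_0=\max_{y\in\mathcal L}\sum_{j\in\mathcal A^+(y)}|\mathcal S(j)|.$$

For a complete $d$-ary tree of height $h$, we have $n_0=h(d-1)$.

## 3. Optimality of Orthogonal Transfer

This section states the main results. Section 4 derives the accuracy bound from two auxiliary results, and the appendix contains all remaining proofs.

### 3.1. Balanced Trees

Suppose that all leaves have depth $h$ and that every node of depth $t-1$ has $d_t$ children. If $d$ means form a regular simplex centered at the origin with squared radius $E$, the nearest-mean rule has accuracy

$$p_d(E)=\mathbb E\,\Phi\Big(\zeta+\sqrt{Ed/(d-1)}\Big)^{d-1}.$$

In particular, $p_2(E)=\Phi(\sqrt E)$. For $E>0$, define

$$P(E)=\max\Big\{\prod_{t=1}^hp_{d_t}(E_t):\ E_t\ge0,\ \sum_{t=1}^hE_t=E\Big\}. \tag{2}$$

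The maximizer is unique (Section 4.3), and from now on $E_1,\dots,E_h$ denote its entries.

**Theorem 1.** *In any dimension, every design with $\|\mu_y\|^2\le E$ for all $y$ satisfies*

$$\frac1{|\mathcal L|}\sum_{y\in\mathcal L}a_y\le P(E). \tag{3}$$

*Equality holds if and only if the design is orthogonal with zero offsets, and the vectors $u_j$ of each sibling group at depth $t$ form a centered regular simplex of squared radius $E_t$. Such designs exist if and only if $n\ge n_0$.*

*In the case of equality, the given vectors $w_j$, after centering within each sibling group, satisfy $w_i^Tw_j=0$ for all $i\in\mathcal A(j)$.*

Three points are worth noting.

- Centering does not change the classifier. So the penalty $\sum_j\sum_{i\in\mathcal A(j)}K_{ij}|w_i^Tw_j|$ of orthogonal transfer vanishes at every optimum, although the objective does not mention it.
- The bound also holds when the clean feature is random within each class, is independent of $Z$, and has squared norm at most $E$. To see this, apply (3) to one draw from each class.
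- Different branches may reuse the same directions. For fixed branching, the optimum is therefore reached in dimension logarithmic in the number of classes.

Theorem 1 also gives the exact cost of top-down prediction.

**Corollary 2.** *On a complete $d$-ary tree of height $h$, the least $E$ that permits accuracy $1-\epsilon\in(d^{-h},1)$ is $h\,p_d^{-1}\big((1-\epsilon)^{1/h}\big)$. For fixed $d$ and $\epsilon$, as $h\to\infty$, this equals*

$$(1+o(1))\,\frac{4(d-1)}d\,h\log h.$$

For comparison, the formula for $p_{d^h}$ shows that a flat classifier in unrestricted dimension needs only $(2+o(1))\,h\log d$. The ratio is of order $\log\log|\mathcal L|$.

### 3.2. General Trees

For an arbitrary tree we replace the norm bound by a penalty. Fix $\lambda>0$ and define the *score* of class $y$ by

$$s_y=\log a_y-\frac\lambda2\|\mu_y\|^2 .$$

**Theorem 3.** *Let $n\ge n_0$. For every design with all $a_y>0$, there is an orthogonal design in $\mathbb R^n$ whose scores satisfy $s'_y\ge s_y$ for all $y\in\mathcal L$. If the given design is not orthogonal, at least one of these inequalities can be made strict.*

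Consequently, for any class frequencies $\pi_y>0$, every maximizer of $\sum_y\pi_ys_y$ is orthogonal. Thus orthogonality does not depend on any symmetry of the tree or of the labels.

## 4. Bounding the Accuracy

Fix $\lambda>0$, and put

$$\beta=1+\lambda,\qquad g_u(z)=\exp\Big(u^Tz-\frac\beta2\|u\|^2\Big).$$

For every bounded measurable $\tau$, a Gaussian change of mean gives

$$\mathbb E\,\tau(Z)g_u(Z)=e^{-\lambda\|u\|^2/2}\,\mathbb E\,\tau(Z+u). \tag{4}$$

### 4.1. Factoring Along a Path

Let $\Gamma_i$ be the convex set of inputs that reach node $i$, and define

$$V_i=\max_{x\in\mathbb R^n}\ e^{-\lambda\|x\|^2/2}\,\mathbb P\{x+Z\in\Gamma_i\}.$$

Then $V_0=1$, and $e^{s_y}\le V_y$ at each leaf. Nodes whose regions are null sets have $V_i=0$, and we leave them out. For the other nodes the probability is log-concave in $x$ (Prékopa, 1973), so the maximizer $m_i$ is unique. Note that $m_0=0$. For $j\in\mathcal C(i)$, put $u_j=m_j-m_i$.

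Let $X_i$ have law $N(m_i,I)$ conditioned on $\Gamma_i$. Stationarity at $m_i$ says that $\mathbb EX_i-m_i=\lambda m_i$. Thus $Y_i=X_i-\beta m_i$ has mean zero. Moving the mean from $m_i$ to $m_j$ multiplies the penalized Gaussian density at $x$ by $g_{u_j}(x-\beta m_i)$. Therefore

$$\frac{V_j}{V_i}=\mathbb E\big[\mathbf 1\{X_i\in\Gamma_j\}\,g_{u_j}(Y_i)\big]. \tag{5}$$

### 4.2. Removing the Ancestors

The ancestors affect (5) through the conditioning on $\Gamma_i$. The next lemma shows that this conditioning cannot help. It is a coupling form of the inequality of Hargé (2004), with an equality condition.

**Lemma 4.** *Let $X$ have law $N(m,I)$ conditioned on a convex set $\Gamma$ with nonempty interior, and let $Y=X-\mathbb EX$. There are a random matrix $\Sigma\succeq0$ and a standard Gaussian vector $Z$ such that, given $(Y,\Sigma)$, the law of $Z$ is $N(Y,\Sigma)$.*

*Moreover, if $\mathbb P\{\Sigma u=0\}>0$, then $u^TZ=u^TY$ almost surely, and $u$ is orthogonal to the normal of every halfspace containing $\Gamma$.*

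Apply the lemma to $X_i$, and let $\tau_j(z)=\mathbb P\{X_i\in\Gamma_j\mid Z=z\}$. Then $\sum_j\tau_j=1$, and

$$\mathbb E\,\tau_j(Z)g_{u_j}(Z)=\mathbb E\big[\mathbf 1\{X_i\in\Gamma_j\}\,g_{u_j}(Y_i)\,e^{u_j^T\Sigma u_j/2}\big]\ge\frac{V_j}{V_i}. \tag{6}$$

Summing over the children gives

$$\sum_{j\in\mathcal C(i)}V_j\le V_i\ \mathbb E\max_{j\in\mathcal C(i)}g_{u_j}(Z). \tag{7}$$

### 4.3. The Problem at a Single Node

The increments $u_j$ may have unequal norms even when all the $\mu_y$ have the same norm. The weak simplex theorem therefore does not bound (7). We prove the inequality that does.

**Theorem 5.** *For all $d\ge2$, $\lambda>0$ and vectors $u_1,\dots,u_d$,*

$$J(u_1,\dots,u_d):=\mathbb E\max_jg_{u_j}(Z)\ \le\ M_d:=d\,\max_{x\ge0}\,p_d(x)\,e^{-\lambda x/2}.$$

*Moreover, with $M_1=1$, the sequence $M_d$ is strictly increasing.*

We can now prove (3). By Prékopa's theorem, $\log p_d(\rho^2)$ is concave in $\rho\ge0$. It is also bounded and has a positive derivative. Hence the derivative of $\log p_d(x)$ decreases strictly from $+\infty$ to $0$.

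It follows that (2) has a unique maximizer, that all $E_t$ are positive, and that the derivatives $(\log p_{d_t})'(E_t)$ have a common value. Take $\lambda/2$ to be this value. Then $E_t$ is the unique maximizer in the definition of $M_{d_t}$. Applying (7) and Theorem 5 level by level, we obtain

$$e^{-\lambda E/2}\sum_ya_y\le\sum_ye^{s_y}\le\sum_yV_y\le\prod_{t=1}^hM_{d_t}=e^{-\lambda E/2}\,|\mathcal L|\,P(E). \tag{8}$$

This is (3). Only the first inequality uses the norm bound.

## 5. Related Work

We now compare the closest results with ours.

- **Orthogonal transfer.** Zhou et al. (2011) add the penalties $K_{ij}|w_i^Tw_j|$ to a hinge loss and give conditions for the resulting problem to be convex. Their features are fixed, and their theorems do not concern accuracy.

- **Flat Gaussian classification.** The weak simplex theorem states that $d$ equiprobable means of common squared norm $E>0$ have Bayes accuracy at most $p_d(E)$, with equality only for a centered regular simplex (Mulgund, 2026a, Corollary 2.5; Su et al., 2026). Mulgund (2026b) and Jin et al. (2026) prove stronger comparisons, also for equal norms. We use this theorem only for the equality case of Theorem 1. Unequal norms are a real obstacle: under a bound on the average squared norm, the simplex is not always optimal (Steiner, 1994).

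- **Geometry of learned features.** Papyan et al. (2020) observed simplex configurations in trained networks. Park et al. (2025) derive hierarchical orthogonality from assumptions on how concepts are represented. Nguyen et al. (2026) impose orthogonality and sibling simplices as design conditions. In Theorem 1, both properties are consequences of maximal accuracy.

- **Techniques.** The proof of Lemma 4 uses stochastic localization (Eldan, 2013) and a standard completion of a martingale to a Gaussian one (see Eldan & Lehec, 2014). Perturbation into an unused dimension appears in infinitesimal form in Mulgund (2026b) and Jin et al. (2026), whereas we rotate a pair through a finite angle. Our reduction to lines is in the spirit of Lovász & Simonovits (1993).

## 6. Conclusions

We determined the most accurate top-down linear classifiers on balanced trees and showed that they are orthogonal along every path. On arbitrary trees, orthogonal designs dominate all others under a quadratic penalty.

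These are population results for optimized features and isotropic Gaussian noise. They do not give a generalization bound for the SVM of Zhou et al. with fixed features. We leave open the optimum in dimension $n<n_0$, the norm-bounded problem on unbalanced trees, and a quantitative bound on the accuracy lost by a given departure from orthogonality.

## Appendix A. Proof of Lemma 4

Let $B$ be a Brownian motion independent of $Y$, and let $\mathcal F_t$ be the filtration of $\theta_t=tY+B_t$. Given $\mathcal F_t$, the density of $Y$ is proportional to its original density times $\exp(\theta_t^Ty-t\|y\|^2/2)$. This is a Gaussian density of covariance $(1+t)^{-1}I$ restricted to a convex set. Its covariance $A_t$ is continuous in $t$, and $0\preceq A_t\preceq(1+t)^{-1}I$ by the variance inequality of Brascamp & Lieb (1976).

The filtering equation of stochastic localization states that $d\,\mathbb E[Y\mid\mathcal F_t]=A_t\,dW_t$ for an $\mathcal F_t$-Brownian motion $W$ (Eldan, 2013; El Alaoui & Montanari, 2022). Since $\theta_t/t\to Y$, we get $Y=\int_0^\infty A_t\,dW_t$.

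Take a Brownian motion $W'$ independent of $(Y,B)$, and set

$$D_t=\big((1+t)^{-2}I-A_t^2\big)^{1/2},\qquad \Sigma=\int_0^\infty D_t^2\,dt,\qquad Z=Y+\int_0^\infty D_t\,dW_t'.$$

Given $\mathcal F_\infty$, the law of $Z$ is $N(Y,\Sigma)$. Also, $Z$ is the limit of a continuous martingale with deterministic covariation $(1+t)^{-2}I\,dt$, so it is standard Gaussian.

Suppose that $\|u\|=1$ and that $\Sigma u=0$ with positive probability. By continuity, $D_0u=0$. Since $A_0=\operatorname{Cov}Y$, this gives $(\operatorname{Cov}Y)u=u$. Now $I=\operatorname{Cov}Y+\mathbb E\Sigma$, so $\Sigma u=0$ and $u^TZ=u^TY$ almost surely.

In particular, $u^TX$ is Gaussian with variance one. Its density is proportional to $\varphi(t-u^Tm)\chi(t)$, where $\chi(t)\le1$ is the $N(m,I)$-probability of $\Gamma$ conditional on $u^Tx=t$. Hence $\chi$ agrees almost everywhere with a bounded exponential function, which must be a positive constant. If $\Gamma\subset\{w^Tx\le b\}$ with $w^Tu\ne0$, then $\chi$ would tend to zero in one direction. This is impossible. ∎

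## Appendix B. Proof of Theorem 3

**Local rules.** A *rule* consists of vectors $u_1,\dots,u_d\in\mathbb R^n$ and measurable functions $\tau_j\ge0$ with sum one. Its *payoffs* are $q_j=\mathbb E\,\tau_j(Z)g_{u_j}(Z)$. Call a rule *admissible* if its payoffs are positive and no rule improves one payoff without reducing another.

Every rule with positive payoffs $q^0$ is weakly dominated by an admissible rule. Indeed, by (4), the constraint $q\ge q^0$ bounds the vectors $u_j$. The tuples $(\tau_j)$ form a weakly compact set in Gaussian $L^2$, and $u\mapsto g_u$ is norm continuous. So $\sum_jq_j$ attains its maximum under this constraint, and a maximizer is admissible.

An admissible rule has three properties.

(a) *The vectors $u_j$ are distinct.* Stationarity in $u_j$ shows that $N(u_j,I)$ weighted by $\tau_j$ has barycenter $\beta u_j$. If $u_1=u_2$, cut $\tau_1+\tau_2$ by a hyperplane into two pieces with the original payoffs. The new rule is still admissible. But its two barycenters lie strictly on opposite sides of the hyperplane, so they cannot both equal $\beta u_1$.

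(b) *Almost everywhere, the rule selects $\operatorname{argmax}_j(u_j^Tz+b_j)$ for some offsets $b_j$.* For fixed vectors, the payoffs form a convex set. By separation, the rule maximizes $\sum_jc_jq_j$ for some nonzero $c\ge0$. Thus $\tau_j$ vanishes almost everywhere that $c_jg_{u_j}$ is not maximal. Since $q_j>0$, every $c_j$ is positive. By (a), ties form a null set.

(c) *The affine hull of the $u_j$ contains the origin.* Let $v$ be its point nearest the origin. By (4), replacing $u_j$ with $u_j-v$ and $\tau_j$ with $\tau_j(\cdot+v)$ multiplies every payoff by $e^{\lambda\|v\|^2/2}$. So $v=0$. In particular, the $u_j$ span at most $d-1$ dimensions.

**Domination.** Since all $a_y$ are positive, all $V_i$ are positive. At each internal node, choose an admissible rule, with payoffs $q_j'$, that weakly dominates the rule in (6). Working down from the root, rotate each rule so that its span is orthogonal to the spans of the rules above it. This is possible by (c), since $n\ge n_0$.

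By (b), these rules define an orthogonal design. By independence and (4), its scores satisfy

$$s_y'=\sum_{j\in\mathcal A^+(y)}\log q_j'\ \ge\ \log V_y\ \ge\ s_y. \tag{9}$$

**Equality.** Suppose that (9) is an equality for every $y$. We show that the original design is orthogonal, with the increments $u_j$ of Section 4.1.

Uniqueness of the maximizer defining $V_y$ gives $\mu_y=m_y=\sum_{j\in\mathcal A^+(y)}u_j$. Also, each rule in (6) is admissible, and (6) is an equality for each $j$. Hence $\Sigma u_j=0$ almost surely on the event $\{X_i\in\Gamma_j\}$, which has positive probability.

By Lemma 4, $u_j^TZ=u_j^TY_i$ almost surely for all $j\in\mathcal C(i)$. By (b), the child that receives $X_i$ is then almost surely $\operatorname{argmax}_j(u_j^TX_i+b_j')$, for suitable offsets $b'_j$. So $f$ agrees almost everywhere with a classifier whose normals are the $u_j$.

Finally, let $j\in\mathcal C(i)$, $k\in\mathcal A(j)$ and $k'\in\mathcal S(k)$. Up to a null set, $\Gamma_i$ lies in a closed halfspace with normal $u_k-u_{k'}$. Being convex with nonempty interior, it lies in that halfspace entirely. Lemma 4 gives $u_j\perp u_k-u_{k'}$. By (c), these differences span the same space as the vectors of $k$ and its siblings. This proves orthogonality. ∎

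## Appendix C. Proof of Theorem 5

We prove an explicit Gaussian inequality, extend it to weights in the plane, and use the extension to symmetrize a pair of vectors. Let $G(t)=\mathbb P\{|\zeta|\le t\}$, which is zero for $t\le0$.

### C.1. A Slab and a Wedge

**Lemma 6.** *Let $k>0$, $v\in\mathbb R$ and $\sigma=\tanh(kv)$. Then*

$$\mathbb P\{|\zeta+v|\le k\}\ \ge\ \mathbb P\big\{\sigma(\zeta+v)+\sqrt{1-\sigma^2}\,|\zeta'|\le k\big\},$$

*with equality only if $v=0$.*

*Proof.* The case $v=0$ is an identity, and by symmetry we may assume $v>0$. Let $F(c_1,c_2;\rho)$ be the standard bivariate normal distribution function with correlation $\rho$. The two sides are

$$F_0=F(k-v,\,k+v;\,-1),\qquad F_1=F(k-\sigma v,\,k-\sigma v;\,2\sigma^2-1).$$

Put $a=(\varphi(k-v)+\varphi(k+v))/(2F_0)$, so that $\varphi(k\mp v)/F_0=a(1\pm\sigma)$. For $\theta\in[0,\sigma]$, define

$$\rho(\theta)=1-\frac{2(1-\sigma^2)}{1-\theta^2},\qquad \Lambda(\theta)=\max_{c_1,c_2}\big\{\log F(c_1,c_2;\rho(\theta))-a(1+\theta)c_1-a(1-\theta)c_2\big\}.$$

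Since $F\le\Phi(\min(c_1,c_2))$, the maxima are attained in a fixed compact set, and $\Lambda$ is continuous. At $\theta=\sigma$ the objective is concave and is stationary at $(k-v,k+v)$. Hence

$$\Lambda(\sigma)=\log F_0-2a(k-\sigma v),\qquad \Lambda(0)\ge\log F_1-2a(k-\sigma v).$$

It suffices to show that $\Lambda$ is strictly increasing.

Fix $\theta\in(0,\sigma)$ and a maximizer $(c_1,c_2)$. Put

$$t_1=\frac{c_2-\rho c_1}{\sqrt{1-\rho^2}},\qquad t_2=\frac{c_1-\rho c_2}{\sqrt{1-\rho^2}},\qquad R=\frac\varphi\Phi.$$

For $i=1,2$, we have the standard identities $\partial_{c_i}F=\varphi(c_i)\Phi(t_i)$ and $\partial_\rho F=\varphi(c_i)\varphi(t_i)/\sqrt{1-\rho^2}$. Stationarity therefore gives

$$\sqrt{1-\rho^2}\ \partial_\rho\log F=a(1+\theta)R(t_1)=a(1-\theta)R(t_2).$$

Since $R$ is decreasing, $t_1>t_2$. With $\omega=\sqrt{(1-\rho)/(1+\rho)}$, we also have

$$c_2-c_1=\omega(t_1-t_2),\qquad \rho'=(1-\rho)\Big(\frac1{1+\theta}-\frac1{1-\theta}\Big).$$

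So the derivative of the objective in $\theta$, with $(c_1,c_2)$ held fixed, is

$$a\omega\,\big[\,t_1+R(t_1)-t_2-R(t_2)\,\big].$$

This is positive, because $1+R'(t)=\operatorname{Var}(\zeta\mid\zeta\le t)>0$. Thus the continuous function $\Lambda$ has a positive lower right derivative throughout $(0,\sigma)$, and is strictly increasing. ∎

### C.2. A Planar Inequality

**Lemma 7.** *Let $\psi:\mathbb R^2\to(0,\infty)$ be such that $\psi(x,y)/\varphi(x-y)$ is log-concave. Suppose that $A=\int_0^\infty\psi(x,0)\,dx$ and $B=\int_0^\infty\psi(0,y)\,dy$ are finite. Put $\kappa=\sqrt{B/A}$ and*

$$D(x,y)=\mathbf 1\{x\ge0,\ y\ge0\}-G(\kappa x+y/\kappa).$$

*If $\psi D$ is integrable, then $\iint\psi D\ge0$. Equality implies that, on the halfplane $x+y>0$, the ratio $\psi(x,y)/\varphi(x-y)$ depends only on $x+y$.*

*Proof.* We cover the relevant part of the plane by lines joining equal quantiles of the two half-axes. For $q\in(0,1)$, define $\xi_1(q)$ and $\xi_2(q)$ by

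$$\int_0^{\xi_1}\psi(x,0)\,dx=qA,\qquad\int_0^{\xi_2}\psi(0,y)\,dy=qB.$$

Both are increasing $C^1$ maps onto $(0,\infty)$. Let

$$T(q,t)=\big(t\xi_1,\ (1-t)\xi_2\big),\qquad t\in\mathbb R.$$

Its Jacobian determinant is $-\Delta$, where $\Delta=t\xi_1'\xi_2+(1-t)\xi_1\xi_2'$.

Let $N(x,y)$ count the preimages of $(x,y)$ at which $\Delta>0$. Preimages correspond to solutions of

$$H(q):=\frac{x}{\xi_1(q)}+\frac{y}{\xi_2(q)}=1,$$

and at a solution, $H'=-\Delta/(\xi_1\xi_2)$. In the open positive quadrant, $H$ decreases from $\infty$ to $0$, so $N=1$.

Outside the closed quadrant we have $D\le0$, with $D<0$ only if $x/A+y/B>0$. In that case $qH(q)\to\psi(0,0)(x/A+y/B)>0$ as $q\to0$, while $H(q)\to0$ as $q\to1$. The smallest solution therefore has $\Delta\ge0$. By Sard's theorem, $N\ge1$ at almost every such point.

Thus $D\ge DN$ almost everywhere. The area formula, applied separately to the positive and negative parts, gives

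$$\iint\psi D\ \ge\ \int_0^1\!\int_{\mathbb R}(\psi D)(T(q,t))\,\Delta_+(q,t)\,dt\,dq. \tag{10}$$

The positive part on the right is finite, since $N=1$ in the open quadrant. We show that each inner integral is nonnegative.

Fix $q$, and let $k=(\xi_1+\xi_2)/2$. Parametrize the line by

$$s=(2t-1)k=x-y-\frac{\xi_1-\xi_2}2.$$

The quadrant corresponds to $|s|\le k$. Write $\nu(s)=\psi(T)\Delta_+$ and $\alpha(s)=\kappa x+y/\kappa$. Since $\Delta$ is affine in $t$, the ratio $\nu/\varphi$ is log-concave. At the endpoints,

$$\nu(k)=A\xi_2,\qquad\nu(-k)=B\xi_1,\qquad\alpha(k)=\kappa\xi_1,\qquad\alpha(-k)=\xi_2/\kappa.$$

Choose $C$ and $v$ so that $\nu_0(s)=C\varphi(s-v)$ agrees with $\nu$ at $\pm k$. By log-concavity, $\nu\ge\nu_0$ on $[-k,k]$ and $\nu\le\nu_0$ outside. Moreover,

$$\frac{\alpha(-k)}{\alpha(k)}=\frac{\nu(k)}{\nu(-k)}=e^{2kv},\qquad\alpha(k)\,\alpha(-k)=\xi_1\xi_2\le k^2.$$

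With $\sigma=\tanh(kv)$ and $\alpha_0(s)=(k-\sigma s)/\sqrt{1-\sigma^2}$, it follows that $\alpha=(\sqrt{\xi_1\xi_2}/k)\,\alpha_0$. In particular, $G(\alpha)\le G(\alpha_0)$. Therefore

$$\int\big(\mathbf 1_{[-k,k]}-G(\alpha)\big)\nu\ \ge\ \int\big(\mathbf 1_{[-k,k]}-G(\alpha)\big)\nu_0\ \ge\ \int\big(\mathbf 1_{[-k,k]}-G(\alpha_0)\big)\nu_0\ \ge\ 0,$$

where the last step is Lemma 6. This proves the inequality.

If $\iint\psi D=0$, all three steps are equalities for almost every $q$. From last to first, they give $v=0$, $\xi_1=\xi_2$ and $\nu=\nu_0$. By continuity $\xi_1\equiv\xi_2$, so $\Delta$ does not depend on $t$, and $s=x-y$. Hence $\psi$ is proportional to $\varphi(x-y)$ on almost every line $x+y=\xi_1(q)$, and by continuity on all of them. ∎

### C.3. Rotating a Pair

The value of $J$ depends only on the Gram matrix, so we work in $\mathbb R^{d+1}$. Write $u_{1,2}=\bar u\pm a\mathbf e$, with $a>0$ and $\|\mathbf e\|=1$. Let $\mathbf e'$ be a unit vector orthogonal to all the $u_j$. For $s\in[-1,1]$, put $\delta=\sqrt{1-s^2}$, and replace the pair by

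$$u'_{1,2}=\bar u+a\,(s\,\mathbf e\pm\delta\,\mathbf e'). \tag{11}$$

Let $J_s$ be the resulting value of $J$.

**Lemma 8.** *If $u_1,\dots,u_d$ are affinely independent, then $J_s\ge J$ for some $s\in(-1,1)$. The inequality is strict unless the origin and all the $u_j$, $j\ge3$, are equidistant from $u_1$ and $u_2$.*

*Proof.* We use the identity $g_{\bar u+v}(z)=g_{\bar u}(z)\,g_v(z-\beta\bar u)$. Let $\eta=\mathbf e^T(z-\beta\bar u)$ and $\zeta=\mathbf e'^Tz$. Define $L(z)$ by

$$\max_{j\ge3}g_{u_j}(z)=g_{\bar u}(z)\,e^{-\beta a^2/2}\,e^{aL(z)},$$

with $L=-\infty$ if $d=2$. Absorbing $g_{\bar u}$ into the Gaussian measure gives a constant $C>0$ such that

$$J=C\,\mathbb E\,e^{a\max(|\eta|,\,L)},\qquad J_s=C\,\mathbb E\,e^{a\max(s\eta+\delta|\zeta|,\,L)},$$

where now $z\sim N(\bar u,I)$. Under this law, $\zeta$ is standard normal and independent of $(\eta,L)$. Also, $\eta\sim N(\eta_0,1)$ with $\eta_0=-\lambda\,\mathbf e^T\bar u$.

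Since $e^{a\max(t,L)}=e^{aL}+\int ae^{a\ell}\,\mathbf 1\{L\le\ell<t\}\,d\ell$, for $|s|<1$ we have

$$J_s-J=Ca\iint\psi\cdot\Big[\mathbf 1\{\ell\ge|\eta|\}-G\Big(\frac{\ell-s\eta}\delta\Big)\Big]\,d\eta\,d\ell, \tag{12}$$

where

$$\psi=e^{a\ell}\,\varphi(\eta-\eta_0)\,Q(\eta,\ell),\qquad Q(\eta,\ell)=\mathbb P\{L\le\ell\mid\eta\}.$$

The integral converges absolutely, because $J$ and $J_s$ are finite.

By affine independence, the projections of $u_j-\bar u$, $j\ge3$, onto $\mathbf e^\perp$ are linearly independent. So $Q$ is a nondegenerate Gaussian distribution function evaluated at affine functions of $(\eta,\ell)$, or $Q=1$ if $d=2$. In either case $Q$ is positive and log-concave.

Substitute $\eta=x-y$ and $\ell=x+y$. The set $\{\ell\ge|\eta|\}$ becomes the positive quadrant, and

$$\frac{\ell-s\eta}\delta=\kappa x+\frac y\kappa,\qquad\kappa=\sqrt{\frac{1-s}{1+s}}.$$

The integrals $A$ and $B$ of Lemma 7 are finite, because $Q\le1$, and they do not depend on $s$. Choose $s$ so that $\kappa^2=B/A$. Then (12) is nonnegative by Lemma 7.

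If it is zero, then $e^{\eta_0\eta}Q(\eta,\ell)$ is independent of $\eta$ for each $\ell>0$. Letting $\ell\to\infty$ gives $\eta_0=0$, that is, $\|u_1\|=\|u_2\|$. Thus $Q(\cdot,\ell)$ is a positive constant. If $\mathbf e^T(u_j-\bar u)\ne0$ for some $j\ge3$, then $Q(\eta,\ell)$ would tend to zero as $\eta\to+\infty$ or as $\eta\to-\infty$. So every such $u_j$ is equidistant from $u_1$ and $u_2$. ∎

### C.4. Identifying a Maximizer

Let $M_d^*$ be the supremum of $J$ over $d$ vectors. Then $M_1^*=1$, attained at the origin. Suppose that $M_{d-1}^*$ is attained. Adding a vector longer than all the others strictly increases $J$, since its term is the largest on an open set. So $M_d^*>M_{d-1}^*$. On the other hand, (4) gives

$$J(u_1,\dots,u_d)\le M_{d-1}^*+e^{-\lambda\|u_j\|^2/2}\quad\text{for each }j.$$

Maximizing sequences are therefore bounded, and $M_d^*$ is attained. Every maximizer consists of distinct vectors.

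Choose a maximizer whose affine hull has the largest possible dimension. Suppose that it is affinely dependent. After relabeling, there is a relation $\sum_jc_j(u_j,1)=0$ with $c_1c_2<0$.

Approximate this maximizer by affinely independent tuples in $\mathbf e'^\perp$, apply Lemma 8, and pass to a subsequence along which $s$ converges. By continuity, (11) gives another maximizer for some $s\in[-1,1]$. Its vectors are distinct, so $|s|<1$.

The midpoint of the new pair is $u^*=\frac{1+s}2u_1+\frac{1-s}2u_2$. Both coefficients are positive, whereas $c_1c_2<0$. Hence $u^*,u_3,\dots,u_d$ have the same affine hull as the original tuple. The new pair adds the direction $\mathbf e'$, which contradicts the choice of maximizer.

So this maximizer is affinely independent. Lemma 8, applied to every pair, shows that it is a regular simplex whose vertices have equal norms. Its centroid $v$ is then the point of its affine hull nearest the origin. Translating by $-v$ multiplies $J$ by $e^{\lambda\|v\|^2/2}$, so $v=0$.

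By (4), a centered regular simplex of squared radius $x$ has $J=d\,p_d(x)\,e^{-\lambda x/2}$. Hence $M_d^*=M_d$. ∎

## Appendix D. Completing the Proofs of Theorem 1 and Corollary 2

**Theorem 1.** The bound was proved in (8). The designs described in the theorem can be built from the root down when $n\ge n_0$. They have $\|\mu_y\|^2=E$ and $a_y=\prod_tp_{d_t}(E_t)$, so they attain it.

Conversely, suppose that equality holds in (3), and hence throughout (8). If $n<n_0$, append zero coordinates to the means and normals. This does not change the accuracies.

No node has a null region. Otherwise, the parent of a highest such node would satisfy $\sum_jV_j\le M_{d-1}V_i<M_dV_i$, where $d$ is its number of children, and (8) would be strict. Equality in (8) now gives $a_y>0$ and $\|\mu_y\|^2=E$ for every $y$.

The bound $\sum_ye^{s_y}\le\prod_tM_{d_t}$ holds for all designs, so (9) is an equality for every $y$. By Appendix B, the design is orthogonal with the increments $u_j$. Equality in (8) also shows that every sibling group at depth $t$ has $J=M_{d_t}$. It shows further that node $i$ almost surely selects the child maximizing $g_{u_j}(Y_i)$.

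By orthogonality, $\sum_{j\in\mathcal A^+(y)}\|u_j\|^2=E$ on every path. So the vectors of a sibling group at depth $h$ have a common squared norm $x$. The weak simplex theorem, as stated in Section 5, gives

$$M_{d_h}=J\le d_h\,p_{d_h}(x)\,e^{-\lambda x/2}\le M_{d_h}.$$

Thus $x=E_h$, and the group is a centered regular simplex. Subtracting $E_h$ from each path sum, we repeat the argument at depths $h-1,\dots,1$.

The children of $i$ now have equal norms and are orthogonal to $m_i$. Maximizing $g_{u_j}(x-\beta m_i)$ is therefore the same as maximizing $u_j^Tx$, so the offsets may be taken to be zero. Each $m_i$ is the average of the means below it. The means therefore span at least $\sum_t(d_t-1)=n_0$ dimensions, and the original dimension was at least $n_0$.

It remains to identify the given normals. Up to a null set, $\Gamma_i$ is invariant under translation along the span of its children's vectors. So the regions of any two children $j,k$ meet along a relatively open part of the hyperplane $(u_j-u_k)^Tx=0$. The difference of their given affine scores changes sign there. It is not identically zero, since otherwise one of the two regions would be empty. Hence

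$$w_j-w_k=c_{jk}(u_j-u_k)\quad\text{with }c_{jk}>0.$$

Summing around a triangle and using affine independence shows that the $c_{jk}$ are equal within a sibling group. After centering, each $w_j$ is therefore a positive multiple of $u_j$. ∎

**Corollary 2.** When all $d_t$ equal $d$, strict concavity gives $P(E)=p_d(E/h)^h$. This yields the exact formula. Comparing a single pairwise error with the union bound gives

$$\Phi(-r)\le1-p_d(x)\le(d-1)\,\Phi(-r),\qquad r=\sqrt{\frac{xd}{2(d-1)}}.$$

Hence $-\log(1-p_d(x))\sim xd/(4(d-1))$ as $x\to\infty$. Since $-\log\big(1-(1-\epsilon)^{1/h}\big)\sim\log h$, the asymptotic formula follows. ∎
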